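\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\renewcommand{\thesection}{\Roman{section}}

\begin{document}

\title{A Short Proof of the Tree Bound on Pseudo-Weight and Its Equality Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a binary low-density parity-check (LDPC) code whose
parity-check matrix has girth $g\ge 6$ and no zero column. Xia and Fu
proved that a non-zero pseudo-codeword meets the tree bound $d_L$ on
the Gaussian-channel pseudo-weight exactly when it is a multiple of a
codeword of weight $d_L$. Their proof imports one tree count from
Kelley and Sridhara and carries out a second one on a stopping set.
Both counts depend on the parity of $g/2$. We give a self-contained
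proof with one count, no parity cases, and no stopping sets. It sums
over the paths that begin with a fixed edge of the Tanner graph and
keeps the slack of the constraint at that edge. The resulting
inequality gives the bound and its equality case together.
\end{abstract}

{\bf Index Terms:}\quad LDPC codes, fundamental cone, girth,
pseudo-codewords, pseudo-weight, tree bound.

\section{Introduction}

The errors of linear programming (LP) decoding \cite{fwk} are caused
by pseudo-codewords, which also arise from graph covers in the
analysis of iterative decoding \cite{koetter}. On the additive white
Gaussian noise (AWGN) channel at high signal-to-noise ratio, those of
least pseudo-weight dominate. One therefore wants to bound this weight
and to identify the vectors that attain the bound.

Tanner \cite{tanner} bounded the minimum distance from below by a
number $d_L$ depending on the girth $g\ge6$ and the column weight.
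This tree bound was extended to stopping sets by Orlitsky \emph{et
al.} \cite{ouvz}, and to pseudo-weights by Kelley, Sridhara, Xu, and
Rosenthal \cite{ksxr}, \cite{ks}. Xia and Fu showed that only
multiples of codewords can have pseudo-weight $d_L$, first for $g=6$
\cite{xf06} and then for every $g\ge6$ \cite[Theorem 1]{xf}. Here and
throughout, the parity-check matrix has no zero column.

The proof in \cite{xf}, which is the only earlier proof of the general
statement that we know, has three stages. A weighted count in a tree
rooted at a variable node, quoted from \cite{ks}, gives
$d_Lx_i\le\sum_l x_l$. A lemma from \cite{cs}, \cite{xf06} then shows
that an extremal vector is binary after scaling. Finally, to show that
this vector satisfies the parity checks, the tree is built again and
its levels are intersected with a stopping set. In both counts an
extra branch is treated separately when $g/2$ is even. Related work on
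non-binary codes \cite{ksr} and compressed sensing \cite{lx} uses the
same tree.

In this note we remove the second count and the case distinction. We
count from an edge, which gives a single recursion valid for all
girths, and we keep one non-negative term that the earlier bound
discards. At equality this term must vanish, and that forces the
parity check at the chosen edge to hold.

The ingredients have earlier sources. Counting from an edge is the
classical proof of the Moore bound for even girth; see \cite{ahl} and,
for bipartite graphs, \cite{hoory}. Propagating the pseudo-codeword
constraints along a tree comes from \cite{fwk} and \cite{ks}. The
observation that every check meets an extremal support in zero or two
positions is due to Xia and Fu. Our contribution is inequality
(\ref{key}) below and the shorter proof that it permits.

Section II fixes notation. Section III states the results, including
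the companion theorem of \cite{xf} that allows girth $4$. Section IV
proves them without using any cited result, and Section V concludes.

\section{Preliminaries}

Let $C$ be a binary linear code of length $n$ and minimum distance
$d$, and let $H$ be a parity-check matrix of $C$ with minimum column
weight $\gamma\ge1$. Write $N(f)$ for the support of row $f$. The
\emph{Tanner graph} $G_H$ has a variable node for each column, a check
node for each row, and an edge $(i,f)$ whenever $i\in N(f)$. Its
\emph{girth} $g$ is the length of a shortest cycle, and is even. A
\emph{path} is a sequence of distinct nodes in which consecutive nodes
are adjacent. A walk with fewer than $g$ edges that never immediately
reverses a step is a path, because its first repeated node would close
a cycle shorter than $g$.

\begin{Definition}
The slack of $\mathbf{x}\in\mathbb{R}^n$ at an edge $(i,f)$ is
\[
\delta_{\mathbf{x}}(i,f)=\Big(\sum_{l\in N(f)\setminus\{i\}}x_l\Big)-x_i .
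\]
The fundamental cone $K(H)$ consists of the non-negative vectors
$\mathbf{x}$ with
\begin{equation}\label{cone}
\delta_{\mathbf{x}}(i,f)\ge0\quad\text{for every edge }(i,f).
\end{equation}
Its members are the pseudo-codewords.
\end{Definition}

\begin{Definition}
A non-zero $\mathbf{x}\in K(H)$ has (AWGN) pseudo-weight
$w_P(\mathbf{x})=\|\mathbf{x}\|_1^2/\sum_l x_l^2$, where
$\|\mathbf{x}\|_1=\sum_l x_l$.
\end{Definition}

Positive scaling preserves $K(H)$ and $w_P$. A non-zero codeword, read
as a real vector, lies in $K(H)$, and its pseudo-weight is its Hamming
weight.

\section{Main Results}

Put $\beta=\gamma-1$. For $g\ge6$ the tree bound is usually written as
\begin{equation}\label{dL}
d_L=\begin{cases}
1+\sum_{t=0}^{(g-6)/4}\gamma\beta^t, & g/2\text{ odd},\\[4pt]
1+\sum_{t=0}^{(g-8)/4}\gamma\beta^t+\beta^{(g-4)/4}, & g/2\text{ even},
\end{cases}
\end{equation}
where $\beta^0=1$. Substituting $\gamma\beta^t=\beta^t+\beta^{t+1}$
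turns both lines into
\begin{equation}\label{dL2}
d_L=\underbrace{1+1+\beta+\beta+\beta^2+\beta^2+\cdots}_{g/2\text{ terms}}\;.
\end{equation}
The last sentence of the following theorem consists of the bound of
\cite{ksxr}, \cite{ks} and the main theorem of Xia and Fu
\cite[Theorem 1]{xf}.

\begin{Theorem}\label{th1}
Suppose that $H$ has girth $g\ge6$ and minimum column weight
$\gamma\ge1$, and let $\mathbf{x}\in K(H)$ be non-zero. Then
\begin{equation}\label{key}
d_L\,x_i+\delta_{\mathbf{x}}(i,f)\le\|\mathbf{x}\|_1
\quad\text{for every edge }(i,f).
\end{equation}
Consequently $w_P(\mathbf{x})\ge d_L$, with equality if and only if
$d_L\mathbf{x}/\|\mathbf{x}\|_1$ is a codeword of $C$ of weight $d_L$.
\end{Theorem}

\begin{Remark}
\emph{No regularity of rows or columns is assumed. The condition
$\gamma\ge1$ is tacit in \cite{xf} and cannot be dropped. Indeed, for
$\gamma=0$ and $g=12$, formula (\ref{dL}) gives $d_L=2$, and the
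vector with entries $4,1,1$ on three zero columns and $0$ elsewhere
has pseudo-weight $2$.}
\end{Remark}

\begin{Example}
\emph{As in \cite[Example 1]{xf}, take the $7\times7$ circulant with
first row $(1,1,0,1,0,0,0)$, so that $g=6$, $\gamma=3$, and $d_L=4$.
For the pseudo-codeword $(1,2,1,1,1,2,2)$, with $i=2$ and
$N(f)=\{2,6,7\}$, inequality (\ref{key}) reads $4\cdot2+2\le10$. Thus
it can be tight even when the slack is positive.}
\end{Example}

Keeping the slack also shortens the proof of \cite[Theorem 3]{xf},
which extends a stopping-set bound of Kashyap and Vardy \cite{kv} and
needs no assumption on the girth.

\begin{Theorem}\label{th2}
Suppose that $H$ has minimum column weight $\gamma\ge1$ and that the
supports of any two distinct columns share at most $\lambda$ rows,
where $\lambda\ge1$. Put $u=1+\gamma/\lambda$. Then every non-zero
$\mathbf{x}\in K(H)$ has $w_P(\mathbf{x})\ge u$, with equality if and
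only if $u\mathbf{x}/\|\mathbf{x}\|_1$ is a codeword of $C$ of weight
$u$.
\end{Theorem}

\begin{Remark}
\emph{We do not need the assumption of \cite{xf} that $\lambda$
divides $\gamma$. For uniform column weight, the lower bound without
that assumption appears in \cite[Theorem 5.2]{zfs}.}
\end{Remark}

The consequence for LP decoding drawn in \cite{xf} is now immediate.

\begin{Corollary}
If $d=d_L$ in the setting of Theorem {\rm\ref{th1}}, or $d=u$ in the
setting of Theorem {\rm\ref{th2}}, then the least pseudo-weight is
$d$, and it is attained exactly by the positive multiples of the
codewords of weight $d$.
\end{Corollary}

\section{Proofs of Theorems \ref{th1} and \ref{th2}}

Both proofs end with the following observation. The estimate
$c_i^2\le c_i$ in its proof recovers the lemma of \cite{cs},
\cite{xf06}; the slack then supplies the parity checks.

\begin{Lemma}\label{lem}
Let $\mathbf{c}\in K(H)$ be non-zero. Suppose that, for some $M>0$,
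\[
\delta_{\mathbf{c}}(i,f)\le M(1-c_i)\quad\text{for every edge }(i,f).
\]
Then $w_P(\mathbf{c})\ge\|\mathbf{c}\|_1$, with equality if and only
if $\mathbf{c}$ is a codeword.
\end{Lemma}

\noindent\emph{Proof.}
Every variable node lies on an edge and slacks are non-negative, so
$0\le c_i\le1$ for all $i$. Hence $\sum_i c_i^2\le\sum_i c_i$, that
is, $w_P(\mathbf{c})\ge\|\mathbf{c}\|_1$, with equality if and only if
$\mathbf{c}$ is binary. If $\mathbf{c}$ is binary and $N(f)$ contains
an $i$ with $c_i=1$, then $\delta_{\mathbf{c}}(i,f)=0$, so
$\mathbf{c}$ has exactly one other $1$ in $N(f)$. A binary
$\mathbf{c}$ therefore satisfies every parity check. \hfill$\Box$

\subsection*{A. Proof of Theorem \ref{th1}}

Fix an edge $(i,f)$. Consider the paths of at most $g/2$ edges that
begin with this edge, traversed in either direction, and end at a
variable node. Give a path ending at $j$ the weight $x_j$, and let
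$s_k$ be the total weight of those with $k$ edges. The shortest ones
are the path $f,i$ and the paths $i,f,l$ with
$l\in N(f)\setminus\{i\}$, so
\begin{equation}\label{start}
s_1=x_i,\qquad s_2=x_i+\delta_{\mathbf{x}}(i,f)\ge x_i.
\end{equation}

Let $1\le k\le g/2-2$. A path with $k$ edges ending at $j$ can be
continued to any of the at least $\beta$ checks $e$ adjacent to $j$
other than the one it came from, and then to any
$l\in N(e)\setminus\{j\}$. For each $e$, these extensions have total
weight at least $x_j$ by (\ref{cone}). Therefore
\begin{equation}\label{grow}
s_{k+2}\ge\beta s_k.
\end{equation}

No two of the paths under consideration end at the same node. Indeed,
any two share an edge, so their union is connected and has at most
$g-1$ edges. It is thus a tree, and a path in a tree is determined by
its first edge and its last node, since it must start at the end of
that edge farther from that node. Hence, by (\ref{start}),
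(\ref{grow}), and (\ref{dL2}),
\[
\|\mathbf{x}\|_1\ \ge\ s_1+\cdots+s_{g/2}\ \ge\
\underbrace{(1+1+\beta+\beta+\cdots)}_{d_L}\,x_i+\delta_{\mathbf{x}}(i,f),
\]
which is (\ref{key}).

Now put $\mathbf{c}=d_L\mathbf{x}/\|\mathbf{x}\|_1$, so that
$\|\mathbf{c}\|_1=d_L$ and $w_P(\mathbf{c})=w_P(\mathbf{x})$. Applied
to $\mathbf{c}$, inequality (\ref{key}) says that
$\delta_{\mathbf{c}}(i,f)\le d_L(1-c_i)$, and Lemma \ref{lem} finishes
the proof. \hfill$\Box$

\subsection*{B. Proof of Theorem \ref{th2}}

Put $\mathbf{c}=u\mathbf{x}/\|\mathbf{x}\|_1$ and fix an edge $(i,f)$.
As in \cite{xf}, we add the constraints at $i$, but we keep the slack
at $f$. At least $\gamma$ checks contain $i$, and each $l\ne i$ lies
in at most $\lambda$ of them, so
\[
\gamma c_i+\delta_{\mathbf{c}}(i,f)\ \le
\sum_{e:\,i\in N(e)}\ \sum_{l\in N(e)\setminus\{i\}}c_l\ \le\
\lambda(u-c_i).
\]
Since $\lambda u=\gamma+\lambda$, this gives
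$\delta_{\mathbf{c}}(i,f)\le(\gamma+\lambda)(1-c_i)$. Apply Lemma
\ref{lem}. \hfill$\Box$

\section{Conclusions}

For parity-check matrices with girth at least $6$ and no zero column,
the tree bound on the AWGN pseudo-weight and its equality case both
follow from the linear inequality (\ref{key}). The paths used to prove
it reach the same variable nodes as the local tree of \cite{ks},
\cite{xf}. Grouping them from an edge removes the dependence on the
parity of $g/2$, and keeping one slack term replaces the entire
stopping-set argument. We leave open whether this device also
identifies the extremal vectors for the tree bound for generalized
LDPC codes in \cite[Theorem 3.2]{ks}.

\end{document}
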